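# Local Search Needs Nearly One ReLU Unit per Example on Every Dataset in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a shallow ReLU network amounts to searching the vertices of a zonotope and solving a convex problem at each one. For $N$ inputs in general position in $\mathbb R^d$, about $2N/d$ hidden units suffice to write down a vertex that fits any labels. We show that local search needs $(1-o(1))N$ units before it is guaranteed a route to such a vertex, and that this holds on *every* set of inputs in general position as $d$ and $N/d$ grow. Below that width, an open set of labels produces a strict, non-global local minimum. No continuous descent path leaves it, and neither does a search that flips a bounded number of activation bits per step and may cross plateaus. The bound is asymptotically sharp, since these minima disappear at width $N$. We also give an explicit construction at width about $N/2$ that has no asymptotic assumptions. The main tool is a theorem showing that every large simple hyperplane arrangement can be almost partitioned into grids, each of which is avoided by all later ones.

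## 1 Introduction

Neural networks are trained by methods that make small changes and keep those that help. These methods work better when the network is larger than the data requires. A basic theoretical question is how much larger it must be before they can no longer get stuck.

Shallow ReLU networks allow this question to be posed combinatorially. The loss is convex once the activation pattern is fixed (Arora et al., 2018), and Matena and Raffel (2022) identified the feasible patterns with the vertices of a zonotope. They gave two ways to find a good vertex. The first is a direct construction that fits any labels on $N$ inputs in general position with $2\lceil N/(d+1)\rceil$ units. The second is a greedy local search along the edges of the zonotope. It outperformed gradient descent in their experiments, which led them to suggest that the search may be tractable away from worst-case data.

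Width $N$ guarantees a descent path from every starting point (Venturi et al., 2019). Sharifnassab et al. (2020) showed that nearly this width is necessary for some specially constructed inputs. This leaves a gap of order $d$ for all other inputs. One could hope that generic inputs, or at least some favorable class of inputs, behave well as soon as there are a few parameters per example.

We show that there is no such class among inputs in general position. A unit can be held in place by the $d$ examples on its decision boundary, so that only its scale remains free. We prove that every dataset has room for almost $N$ such units at once.

Our contributions are as follows.

- Our main result (Theorem 6) determines the width at which local search stops having traps. It is $(1-o(1))N$, uniformly over all inputs in general position, as $d$ and $N/d$ tend to infinity.
- For fixed $d$ and large $N$, we obtain traps for every choice of second-layer signs, even when all units may flip several bits at once (Theorem 5).
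- For all $N$, $d$ and $r$, we construct traps for searches of radius $r$ at every width up to $N/2-2d-r$ (Theorem 4).
- We prove a decomposition theorem for hyperplane arrangements (Theorem 3), which lets us dispense with any distributional assumption.

## 2 Local Search for ReLU Networks

Let $x_1,\dots,x_N\in\mathbb R^d$ with $N>d$, and write $\bar x_i=(x_i,1)$. We always assume *general position*: any $d+1$ of the $\bar x_i$ are linearly independent. With $\phi(t)=\max\{t,0\}$, a unit with weights $w\in\mathbb R^{d+1}$ has the feature vector
$$\Phi(w)=\big(\phi(w\cdot\bar x_i)\big)_{i=1}^N.$$
Fix a second layer $v\in\{\pm1\}^m$ with $m_+$ positive and $m_-$ negative entries. For $W=(w_1,\dots,w_m)$ and labels $y\in\mathbb R^N$, put
$$f(W)=\sum_{j=1}^m v_j\Phi(w_j),\qquad L(W)=\frac1N\|f(W)-y\|^2 .$$
If $m_+,m_-\ge\lceil N/(d+1)\rceil$, the minimum loss is zero for all labels, and a minimizer can be found in polynomial time (Matena and Raffel, 2022, Theorem 3).

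The hyperplanes $\bar x_i^\perp$ divide $\mathbb R^{d+1}$ into a complex $\mathcal R$ of closed pointed cones, on each of which $\Phi$ is linear. An activation region is a product of $m$ full-dimensional cones. These regions correspond to the vertices of $\mathcal Z^m$, where $\mathcal Z=\sum_i[0,\bar x_i]$, and an edge of $\mathcal Z^m$ flips one activation bit. Let $L^*(A)$ be the minimum loss on the region of the vertex $A$. It is attained because a linear image of a polyhedral cone is closed.

An *$r$-local search* may move from $A$ to $A'$ if $L^*(A')\le L^*(A)$ and $A'$ is obtained by flipping

- at most $r$ arbitrary bits, and
- any number of bits whose preactivation is zero at the current minimizer.

Both heuristics of Matena and Raffel are 1-local searches.

Two weight vectors $w,w'$ *conflict* at example $i$ if $(w\cdot\bar x_i)(w'\cdot\bar x_i)<0$. Conflicts between $W$ and $W'$ are summed over units. A *copy* of $W$ is obtained by permuting units of equal sign.

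**Definition.** $W$ is an *$r$-trap* if $L(W)>0$ and every $W'$ that has at most $r$ conflicts with $W$ is either a copy of $W$ or has larger loss.

An $r$-local search that reaches a region containing an $r$-trap never improves again. Indeed, by induction, every region it visits afterwards has only copies of the trap as minimizers.

A trap is also a strict local minimum, since nearby weights have no conflicts with it. If the second layer is trained too, small changes to $v$ can be absorbed into $W$. The trap is then a strict local minimum up to rescaling, and no path of nonincreasing loss connects it to a zero-loss network.

The following observation adapts the argument of Venturi et al. (2019) to the zonotope.

**Proposition 1.** *If $m\ge N$, there are no traps. If, in addition, a unit whose weights are zero at a minimizer may change its sign, then from every vertex some 1-local search reaches zero loss.*

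*Proof.* Let $W$ minimize the loss on a region, with residual $\lambda\ne0$. Units can be rescaled within the region, so $\lambda$ is orthogonal to every $\Phi(w_j)$. These $m\ge N$ vectors are therefore dependent. Rescaling along a dependency gives a minimizer with a zero unit. A trap cannot have a zero unit, because such a unit could be replaced by any inactive one. This proves the first claim.

The function $w\mapsto\lambda\cdot\Phi(w)$ has a kink along $\bar x_i^\perp$ whenever $\lambda_i\neq0$, so it is nonzero at some $w$. Give the zero unit the sign of this value, and walk its pattern along edges to a cone containing $w$. The value $L^*$ stays constant until it drops, and it drops by the end of the walk. There are finitely many vertices and sign vectors, so repeating this reaches zero loss. ∎

Since traps have no zero units, the extra sign-changing move does not help to escape them.

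## 3 Pinned Units and Grids

**Pinned units.** For $\lambda\in\mathbb R^N$, define
$$h_\lambda(w)=\lambda\cdot\Phi(w).$$
Let $\mathcal N_r(w)$ be the set of vectors with at most $r$ conflicts with $w$. We say that $W$ is *$r$-pinned* by $\lambda$ if

1. the vectors $\Phi(w_j)$ are linearly independent and orthogonal to $\lambda$, and
2. for each $j$, we have $v_jh_\lambda(w)<0$ for all $w\in\mathcal N_r(w_j)$ off the ray $\mathbb R_{\ge0}w_j$.

For $r=0$ it suffices to check condition 2 near $w_j$, because $h_\lambda(w_j+tw)=t\,h_\lambda(w)$ for $w\in\mathcal N_0(w_j)$ and $t\geq 0$.

If $W$ is pinned by $\lambda$ and $y=f(W)+\lambda$, expanding the square gives
$$N\big(L(W')-L(W)\big)=\|f(W')-f(W)\|^2-2\sum_jv_jh_\lambda(w'_j).\tag{1}$$
So an $r$-pinned $W$ is the unique minimizer on $\prod_j\mathcal N_r(w_j)$.

We call $W$ *$r$-rigid* if its copies are the only solutions of $f(W')=f(W)$ with at most $r$ conflicts. Pairing this equation with $\lambda$ shows that $r$-pinned weights are $r$-rigid. The following criterion is proved in Appendix B.

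**Lemma 2.** *If some $W$ is 0-pinned and $r$-rigid, then every label vector in a nonempty open set has an $r$-trap.*

**Grids.** An arrangement of affine hyperplanes in $\mathbb R^k$ is *simple* if any $k$ of them meet in exactly one point and no $k+1$ meet. We call these points *nodes*. A generic affine slice of $\mathcal R$ is a simple arrangement, and its nodes correspond to facets of $\mathcal Z$.

A *box* is a polytope that is combinatorially a $k$-cube and whose facets lie in hyperplanes of the arrangement. A *grid of shape* $(n_1,\dots,n_k)$ consists of a box and one *family* of hyperplanes for each pair of opposite facets. Family $a$ has $n_a\ge2$ members, which are pairwise disjoint within the box. Two of them contain the two facets, and the others strictly separate those facets.

The families cut the box into smaller boxes, arranged as in a rectangular lattice. Other hyperplanes may also pass through it. We identify a grid with its set of hyperplanes.

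**Theorem 3.** *Fix $k\ge2$, a shape, and $\varepsilon>0$. There are $\theta>0$ and $n_0$ with the following property. Take any simple arrangement of $n\ge n_0$ hyperplanes in $\mathbb R^k$ and any convex set $\mathcal C$ containing all but at most $\theta n^k$ nodes. Then there are disjoint grids $Q_1,\dots,Q_p$ of that shape, with boxes $B_1,\dots,B_p\subseteq\mathcal C$, such that*

- *together they contain at least $(1-\varepsilon)n$ hyperplanes, and*
- *no hyperplane of $Q_{t'}$ meets $B_t$ when $t'>t$.*

*Proof sketch.* The arrangement contains on the order of $n^k$ small grids, each crossed by boundedly many unwanted hyperplanes. Deleting a small random set clears a constant fraction of them, and we only need order $n$. The difficulty is that an unwanted hyperplane may accompany a grid hyperplane almost everywhere. Such companions rarely intersect, which allows us to absorb them into the grid. The full proof is in Appendix D. ∎

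## 4 Traps in Overparameterized Networks

Given the inputs and $v$, we say that the problem *has $r$-traps* if every label vector in some nonempty open set has an $r$-trap.

### 4.1 An Explicit Bound

**Theorem 4.** *For all inputs in general position and all $r\ge0$, the problem has $r$-traps for every $v$ with $1\le m\le N/2-2d-r$.*

*Proof sketch.* Rotate a hyperplane about a ridge of the convex hull of the inputs, and place a unit at every second example it passes. The $d-1$ examples on the ridge hold the units in this pencil of hyperplanes. Within the pencil, each unit supplies a kink that no other unit can. We do this once for each sign. See Appendix C. ∎

Thus traps persist at linear width even when the search may flip a small constant times $N$ bits in one step.

### 4.2 Tight Bounds

A pencil spends two examples on each unit. In a grid, $d+2$ examples can pin $d$ units.

**Theorem 5.** *Let $d\ge2$, $r\ge0$ and $\varepsilon>0$, and let $N$ be large enough in terms of these. For all inputs in general position and every $v$ with*
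$$1\le m\le\Big(\frac{d}{d+2+2r}-\varepsilon\Big)N,$$
*there are $r$-pinned weights. In particular, the problem has $r$-traps.*

*Proof sketch.* We divide each grid into many small rooms. Placing $d+1$ hyperplanes between consecutive rooms lets us prescribe the affine part of $h_\lambda$ in each room separately. We use this freedom to create $d$ strict local maxima of height zero per room. Different grids interfere with one another, but a dimension count shows that this costs only $d+1$ linear conditions per grid on average. See Appendix E.1. ∎

By confining the units to a subspace of constant dimension, we obtain a statement that needs only $N\ge Cd$.

**Theorem 6.** *For every $\varepsilon>0$ and $r\ge0$ there is a constant $C$ such that the following holds whenever $d\ge C$ and $N\ge Cd$. For all inputs in general position, the problem has $r$-traps for every $v$ with $m\geq 1$ and*
$$m+\min\{m_+,m_-\}\le(1-\varepsilon)N.$$

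The proof is in Appendix E.2.

If the second layer is trainable, we may take $m_-=0$. Then every width from $2\lceil N/(d+1)\rceil$ to $(1-\varepsilon)N$ has non-global traps. If it is fixed, taking $m_-=\lceil N/(d+1)\rceil$ keeps the global minimum at zero and costs only $o(N)$ units. By Proposition 1, the factor $1-\varepsilon$ cannot be replaced by $1$.

### 4.3 Interpretation

These networks have up to about $d$ parameters per example, yet the only directions in which the loss is flat to first order are rescalings of units. For the labels $y=f(W)$, the same weights form an isolated interpolating solution, although a parameter count predicts a solution set of dimension $m(d+1)-N$.

In Theorem 5, identity (1) holds for every positive multiple of $\lambda$. The loss at the trap can therefore be arbitrarily close, in ratio, to that of the zero network.

The results have three limitations.

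- The labels are chosen after the inputs, and we do not claim that a random initialization finds a trap.
- The constants in Theorems 5 and 6 come from Ramsey theory and are very large.
- For exactly balanced signs, Theorem 6 reaches width about $2N/3$. The sharp bound for that case comes from Theorem 5, which needs $N$ large in terms of $d$.

## 5 Related Work

The closest earlier result is due to Sharifnassab et al. (2020). They construct some training sets with $N\ge m+2d-2$ on which the ReLU loss has poor strict local minima. Their additive error is smaller than ours, but they choose the inputs, whereas our theorems hold for all inputs in general position. Obtaining strict minima from the kinks of the loss is not a new idea; see their work and Laurent and von Brecht (2018).

Li et al. (2018) construct bad basins in narrow networks with scalar inputs, also by choosing the labels. For a class of piecewise linear activations, they reach width about $N/2$ on a set of inputs of positive measure. Yun et al. (2019) construct spurious ReLU minima that need not be strict. Safran and Shamir (2018) and Zimmermann et al. (2026) study spurious minima of population losses.

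On the positive side, Venturi et al. (2019) and Wang et al. (2022) establish descent paths at width linear in $N$. Karhadkar et al. (2023) show that most activation regions have no bad differentiable minima at far smaller widths. This is consistent with our results, since pinned units lie where the loss is not differentiable. Interpolation with $O(N/d)$ ReLU units was proved by Bubeck et al. (2020) and sharpened by Matena and Raffel (2022).

The function $h_\lambda$ appears in the dual constraints of Pilanci and Ergen (2020). Finding a single grid is a standard Ramsey argument, related by duality to the mutually avoiding sets of Aronov et al. (1994). Theorem 3 adds the near-partition and the requirement that later grids avoid earlier boxes.

## 6 Conclusion

Fitting arbitrary labels takes a constant number of parameters per example. Guaranteeing local search a route to that fit takes asymptotically one hidden unit per example, on every set of inputs in general position. A guarantee for narrower networks must therefore use the labels, the initialization, or moves that are not local.

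It remains open whether the width $(1-o(1))N$ can be improved to $N-O(d)$ for all inputs in high dimension. We also do not know the best constant when the search radius is comparable to $d$ or larger.

## References

- B. Aronov, P. Erdős, W. Goddard, D. Kleitman, M. Klugerman, J. Pach, L. Schulman. Crossing families. *Combinatorica* 14, 1994.
- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.
- B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
- P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
- K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
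- T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
- D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039, 2018.
- M. Matena, C. Raffel. A combinatorial perspective on the optimization of shallow ReLU networks. *NeurIPS*, 2022.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. *ICLR*, 2020.
- L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.
- Y. Wang, J. Lacotte, M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.
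- C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.
- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Mathematical Background

The proofs use two published results.

**Cutting lemma** (Chazelle and Friedman, 1990; Matoušek, 2002, Section 6.5). For each $k$ there is a constant $C_k$ with the following property. Given $n$ hyperplanes in $\mathbb R^k$ and $1<b\le n$, the space can be covered by at most $C_kb^k$ generalized simplices with disjoint interiors, each interior meeting at most $n/b$ of the hyperplanes. A generalized simplex is an intersection of at most $k+1$ closed half-spaces.

**Erdős's theorem** (Erdős, 1964). Given $k$, $K$ and $\beta>0$, let $M$ be large enough. Then every $k$-uniform hypergraph with at most $M$ vertices and at least $\beta M^k$ edges contains a complete $k$-partite subhypergraph with parts of size $K$.

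Applying this to the most frequent color gives the product Ramsey theorem: if a product of sufficiently large sets is colored with a bounded number of colors, then some product of subsets of a prescribed size is monochromatic.

## B Proofs for Pinned Units

Lemmas 7 and 8 hold with any spanning set of vectors in place of the $\bar x_i$.

**Lemma 7.** *If $W$ is $r$-pinned by $\lambda$, it is $r$-pinned by $\lambda+\mu$ for every sufficiently small $\mu$ orthogonal to all $\Phi(w_j)$.*

*Proof.* The set $\mathcal N_r(w_j)$ is a finite union of cones of $\mathcal R$, and $h_\lambda$ and $h_\mu$ are linear on each of them. On an extreme ray of such a cone, either $v_jh_\lambda<0$, or the ray is $\mathbb R_{\geq0}w_j$ and both functions vanish. For small $\mu$, the functions $h_{\lambda+\mu}$ and $h_\lambda$ thus have the same sign on every extreme ray, and hence on every cone. ∎

**Proof of Lemma 2.** Let $\lambda$ pin $W$. The weights having at most $r$ conflicts with $W$ form a finite union of products of cones of $\mathcal R$. Each product has a closed image under $f$. By rigidity, there is $\eta>0$ such that every product containing no copy of $W$ has its image at distance at least $\eta$ from $f(W)$.

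Rescale $\lambda$ so that $\|\lambda\|<\eta/2$. Let $y$ be close to $f(W)+\lambda$, so that in particular $\|y-f(W)\|<\eta/2$. Orthogonal projection onto the span of the features gives
$$y=f(W_\alpha)+\lambda',\qquad W_\alpha=(\alpha_1w_1,\dots,\alpha_mw_m),$$
with each $\alpha_j$ close to $1$ and $\lambda'$ close to $\lambda$. By Lemma 7, $\lambda'$ pins $W_\alpha$. Also $0<\|\lambda'\|<\eta/2$.

On a product containing no copy of $W$, the residual has norm greater than $\eta/2$. Every other product contains a copy of $W_\alpha$, and its points have no conflicts with that copy. By (1), the copy is the unique minimizer there. So $W_\alpha$ is an $r$-trap. ∎

**Lemma 8 (Stacking).** *Let $W_1$ and $W_2$ be $r$-pinned by $\lambda_1$ and $\lambda_2$. Suppose that $\lambda_2$ lies in a subspace $E\subseteq\mathbb R^N$ such that*

- *$h_\mu=0$ on $\mathcal N_r(w)$ for every $\mu\in E$ and every unit $w$ of $W_1$, and*
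- *the values of $h_\mu$ at the units of $W_2$ can be prescribed arbitrarily with $\mu\in E$.*

*Then the union of the two sets of units is $r$-pinned.*

*Proof.* Choose $\mu\in E$ so that $h_{\lambda_1+\mu}$ vanishes at the units of $W_2$. For small $\delta>0$, the vector $\lambda_2+\delta(\lambda_1+\mu)$ pins $W_2$ by Lemma 7. Around the units of $W_1$, its function is $\delta h_{\lambda_1}$.

Pairing a linear relation among all the features with elements of $E$ shows that the coefficients of $W_2$ vanish. Those of $W_1$ then vanish too. ∎

**Lemma 9 (Confinement).** *Let $G$ be a set of examples, let $F=\{w:w\cdot\bar x_g=0\text{ for }g\in G\}$, and let $T$ be a set of $d+1+r$ other examples. Suppose that all $v_j=1$ and that all $w_j$ lie in $F$ and are positive on $T$. If $W$ is 0-pinned and $r$-rigid when competing weights are restricted to $F$, then it is 0-pinned and $r$-rigid without this restriction.*

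*Proof.* Choose $\nu$ supported on $G\cup T$, with $\nu_g=-2$ on $G$ and $\sum_{t\in T}\nu_t\bar x_t=\sum_{g\in G}\bar x_g$. Near each $w_j$,
$$h_\nu(w)=-\sum_{g\in G}|w\cdot\bar x_g|.$$
Let $\lambda$ pin $W$ within $F$, and let $\pi$ be the orthogonal projection onto $F$. Since $h_\lambda$ is Lipschitz, for large $\Lambda$ we have
$$h_{\lambda+\Lambda\nu}(w)\le h_\lambda(\pi w)-\|w-\pi w\|$$
near each $w_j$. So $W$ is 0-pinned.

Now let $f(W')=f(W)$ with at most $r$ conflicts. Some $d+1$ examples of $T$ are free of conflicts. All units act linearly on them, so $\sum_jw_j'=\sum_jw_j\in F$. The output at each $g\in G$ is zero, so every $w'_j\cdot\bar x_g\le0$. These numbers also sum to zero, so they all vanish. Thus every $w_j'$ lies in $F$, and rigidity within $F$ applies. ∎

## C Proof of Theorem 4

Weights that are 0-pinned or $r$-rigid for a subset of the examples remain so when examples are added.

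**Lemma 10.** *Let $m\ge1$ and $N\ge2m+2d+r-1$. There are a set $Y$ of $2m+2d+r-1$ examples and $m$ units with the following properties. The units are negative on every example outside $Y$ and are all positive on some $d+1+r$ examples of $Y$. With either common sign, they are 0-pinned and $r$-rigid for the dataset $Y$.*

*Proof.* Negating $\lambda$ reverses the common sign, so take all $v_j=1$.

Let $G$ be the $d-1$ vertices of a $(d-2)$-dimensional face of the convex hull of the inputs; for $d=1$ it is empty. The space $F$ of Lemma 9 has dimension two. It has a basis $a,b$ with $c_i=b\cdot\bar x_i>0$ for all $i\notin G$. By general position, the ratios $s_i=a\cdot\bar x_i/c_i$ are distinct.

Let $Y$ consist of $G$ and the $n=2m+d+r$ examples with the largest ratios, numbered so that $s_1<\dots<s_n$. Put
$$w_j=a-s_{2j-1}b\quad(1\le j\le m),\qquad T=\{2m,\dots,n\}.$$
The sign conditions hold, and by Lemma 9 it suffices to work within $F$.

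For $\lambda$ supported on $\{1,\dots,n\}$,
$$h_\lambda(a-\tau b)=\sum_{i=1}^n\lambda_ic_i\,\phi(s_i-\tau).$$
Fix $s_0<s_1$. The values at $\tau=s_0,\dots,s_{n-1}$ can be prescribed freely, because the system is triangular. This gives independence of the features. Prescribing $0$ at $s_1,s_3,\dots,s_{2m-1}$ and $-1$ at the other points shows that $W$ is 0-pinned within $F$.

For rigidity, take any $m$ units in $F$ with the same total output, and divide the output at example $i$ by $c_i$. Each unit becomes a convex function $\phi(\alpha s+\beta)$ sampled at the $s_i$, so its second divided differences are nonnegative. Those of the sum are nonzero exactly at $s_3,s_5,\dots,s_{2m-1}$.

A unit with a nonzero difference at one of these points has zero differences at both neighbors, so its kink is exactly at that point. It vanishes at $s_1$ because the sum does. It is therefore a positive multiple of the corresponding $w_j$, and it vanishes at $s_2$.

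The sum is positive at $s_2$, so at least one further unit is present. Hence each of the $m-1$ kinks has exactly one unit, whose scale is determined by the divided difference. The remaining unit has the same outputs as $w_1$ and so equals it. ∎

**Lemma 11.** *Let $Y$ and $W_-$ come from Lemma 10 with negative signs, and let $X'$ be the remaining examples. Suppose that $W_+$, with positive signs, is 0-pinned and $r$-rigid for $X'$. Suppose also that its units are all positive on a set $T\subseteq X'$ of size $d+1+r$. Then $(\delta W_+,W_-)$ is 0-pinned and $r$-rigid for all small $\delta>0$.*

*Proof.* It is 0-pinned by Lemma 8, with $E$ the space of vectors supported on $X'$.

Let $(W_+',W_-')$ have the same output and at most $r$ conflicts. On $d+1$ conflict-free examples of $T$, the units of $W_-'$ are inactive, while those of $W_+'$ have nonnegative preactivations with sum $O(\delta)$. Hence $W_+'=O(\delta)$. On $Y$, the output of $W_-'$ is therefore within $O(\delta)$ of the output of $W_-$.

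Now $W_-'$ lies in one of finitely many products of cones whose points have at most $r$ conflicts with $W_-$. Their images in $\mathbb R^Y$ are closed. For small $\delta$, the image of this product must contain the output of $W_-$ itself. By rigidity on $Y$, the product contains a copy of $W_-$.

The units of that copy are strictly negative on $X'$, so the units of $W_-'$ are inactive there. Rigidity on $X'$ now makes $W_+'$ a copy of $\delta W_+$. Rigidity on $Y$ then makes $W_-'$ a copy of $W_-$. ∎

To prove Theorem 4, apply Lemma 10 to the negative units, and then to the positive units on the remaining examples. This needs $2m+4d+2r-2\le N$ examples. Lemmas 11 and 2 finish the proof. If only one sign occurs, Lemmas 10 and 2 suffice. ∎

## D Proof of Theorem 3

### D.1 Finding One Grid

Fix disjoint sets of hyperplanes $F_1,\dots,F_k$, a direction $a$, and a set $S$ of hyperplanes disjoint from every $F_b$ with $b\ne a$. Choosing one member of each such $F_b$ defines a line, which crosses the members of $S$ at distinct points. Color the line by recording, for each ordered pair in $S$, on which side of the first member it crosses the second.

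If the sets $F_b$ are large enough in terms of $|S|$ and a target size, the product Ramsey theorem gives subsets of that size on which the color is constant. We can then number $S$ and choose defining affine functions $\ell_j$ with the following property: on every remaining line, $\ell_j$ has the sign of $j'-j$ at the crossing with member $j'$. We call this *straightening* $S$. The property passes to subsets.

**Lemma 12.** *For each $K$ there is $K'$ such that any $k$ disjoint sets of $K'$ hyperplanes contain the $k$ families of a grid of shape $(K,\dots,K)$.*

*Proof.* Straighten a subset of each set in turn, with sizes that decrease fast enough and end at $K$. Let $B$ be the polyhedron defined by $\ell_{a,1}\ge0\ge\ell_{a,K}$ for all $a$.

Each of the $2^k$ nodes formed from first and last members is a vertex of $B$ with exactly $k$ tight constraints. Each of its $k$ edges lies on a line through another such vertex, and so ends there. The graph of a pointed polyhedron is connected, so these are all the vertices and there are no unbounded edges. Thus $B$ is a box.

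The signs at the corners show that the intermediate members separate the appropriate facets. Each member meets $B$ in the convex hull of its crossings with the edges in its direction. Every other member of its family has constant nonzero sign on that hull. ∎

### D.2 Absorbing Companions

Suppose that hyperplanes $H$ are assigned sets $C(H)\ni H$ of *companions*. Assume that the members of each $C(H)$ are pairwise disjoint within a box $B$, and that $H'\in C(H)$ implies $C(H')\subseteq C(H)$.

A family of a grid is *closed* if it contains every companion of its members that meets the grid's box. Closedness is preserved when the families are replaced by runs of consecutive members.

**Lemma 13.** *For each $s\geq 2$ there is $K$, depending only on $s$ and $k$, with the following property. If $B$ is the box of a grid of shape $(K,\dots,K)$, then it contains the box of a grid of shape $(s,\dots,s)$ whose families are all closed.*

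*Proof.* We show how to replace one family by a closed family of size $s$, while shrinking the box and replacing the other families by runs of length at least $s$. This preserves any closedness already obtained. The lemma follows by doing it in every direction, with sizes that decrease fast enough.

*Bounding the relevant companions.* Keep $s$ members of the chosen family and the box $B$ that they bound. For each kept member $H$, fix a point $o\in H\cap B$. Along the segment from $o$ to each corner of $B$, list the first $s$ members of $C(H)$ that are met, or all of them if there are fewer. Let $S$ be the union of all these lists, so that $|S|\le2^ks^2$. Members of the other families meet $H$ inside $B$, so they are not in $S$.

We claim that the first $s$ members of $C(H)$ met by *any* segment in $B$ starting on $H$ belong to $S$. Let $H'\neq H$ be one of them. Since $H'$ meets $B$ and misses $H\cap B$, it meets the segment from $o$ to some corner. Any member met between $H$ and $H'$ on that segment separates $H\cap B$ from $H'\cap B$. It is therefore met before $H'$ on the given segment too. So $H'$ was listed.

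*Building the new family.* Straighten $S$, which shrinks the other families. Let $B'$ be the resulting sub-box, and restore the members of the other families that lie between the retained ones. Call the edges of $B'$ in the chosen direction *fibers*.

A member of $S$ either misses $B'$ or meets every fiber. Those that meet the fibers do so in a common order and with common sides, so they form a family for $B'$. Moreover, any $H'\in C(H)\setminus\{H\}$ that meets $B'$ meets a fiber. Indeed, some corner lies on $H'$ or is separated by it from $H\cap B'$, and the fiber through that corner meets $H$. There are two cases.

Suppose that some fiber, followed from some kept $H$ toward one end, meets at least $s$ members of $C(H)$. By the claim and the common order, the first $s$ of them are the same on every fiber. Take them as the new family, with the part of $B'$ that they bound as the new box. Any other member of $C(H)$ meeting this box would meet one of its fibers, which is impossible. So the family is closed.

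Otherwise, the claim shows that every companion of a kept member that meets $B'$ lies in $S$. The members of $S$ that meet $B'$ then form a closed family. It contains the $s$ kept members, so we may take a run of length $s$. ∎

### D.3 Many Disjoint Grids

**Lemma 14.** *Fix $k\geq 2$, a shape and $0<\varepsilon\le1$, and let $n$ be large enough. Suppose that a convex set $\mathcal C$ contains at least half the nodes of a simple arrangement of $n$ hyperplanes. Then there are disjoint grids of that shape, with boxes in $\mathcal C$ and nonempty union $Y$, and a set $J$ of other hyperplanes with $|J|\le\varepsilon|Y|$. Every hyperplane that meets one of the boxes belongs to that grid or to $J$.*

*Proof.* Let $K$ come from Lemma 13 for the largest side of the shape, and let $K'$ come from Lemma 12. We choose constants $M,c,\delta,\eta$ in that order, and then take $n$ large.

*Step 1: rich cells.* Apply the cutting lemma with $b=n/M$, and call the interiors of the simplices *cells*. There are at most $C_k(n/M)^k$ cells, each met by at most $M$ hyperplanes.

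A node in the relative interior of a $j$-dimensional face of a simplex is determined by $j$ hyperplanes that cross that face. These hyperplanes also meet the cell. So at most $C_k2^{k+1}n^k/M$ nodes lie outside the cells.

Call a cell $\Delta$ *rich* if there are $k$ disjoint sets of $K'$ hyperplanes such that every node formed from one member of each lies in $\Delta\cap\mathcal C$. By Erdős's theorem, any other cell contains at most $\beta M^k$ nodes of $\mathcal C$, where $\beta\to0$ as $M\to\infty$. Fix $M$ so large that the rich cells contain at least $\frac14\binom nk$ nodes. There are then at least $\binom nk/(4M^k)$ rich cells. Put
$$c=\frac1{8\,k!\,M^k},\qquad\delta=\frac{\varepsilon c}{20},\qquad\eta=\frac{\delta^{M+2}}M .$$

*Step 2: companions.* Draw an arc $H\to H'$ if more than $\eta n^{k-1}$ cells both contain a node on $H$ and meet $H'$. Since $H$ has at most $n^{k-1}$ nodes, its out-degree is at most $M/\eta$.

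Hence only $O(n)$ pairs of distinct hyperplanes can be reached from a common hyperplane by paths of length less than $M$. Each pair lies on at most $n^{k-2}$ nodes. Discard the $O(n^{k-1})$ cells that contain such a node. At least $cn^k$ rich cells remain.

In a remaining cell $\Delta$, let $C(H)$ consist of $H$ and everything reachable from it by paths whose members all meet $\Delta$. The members of $C(H)$ are pairwise disjoint within every box in $\Delta$. Otherwise, intersecting two of them with the box would give a polytope whose vertices are nodes on both.

Lemmas 12 and 13 now give a grid $Q_\Delta$ of the required shape, with closed families and with its box in $\Delta\cap\mathcal C$. Let $J_\Delta$ be the set of other hyperplanes that meet this box. Then $|J_\Delta|\le M$, and by closedness there is no arc from $Q_\Delta$ to $J_\Delta$.

*Step 3: random deletion.* Put each hyperplane into $J$ independently with probability $\delta$. For the remaining rich cells, define
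$$\omega_\Delta=\delta^{-|J_\Delta|}\,\mathbf 1[J_\Delta\subseteq J],\qquad X_H=\sum_{\Delta:\,H\in Q_\Delta}\omega_\Delta .$$
Each $\omega_\Delta$ has mean one. Every member of $Q_\Delta$ has a node in $\Delta$, so $\mathbb EX_H\le n^{k-1}$.

Two terms of $X_H$ are independent unless $J_\Delta$ and $J_{\Delta'}$ share some $H'$, and their covariance is always at most $\delta^{-M}$. There are at most $n^{k-1}$ choices of $\Delta$ and $M$ choices of $H'$. There are then at most $\eta n^{k-1}$ choices of $\Delta'$, because $H\to H'$ is not an arc. Thus
$$\operatorname{Var}X_H\le\delta^{-M}M\eta\,n^{2k-2}=\delta^2n^{2k-2}.$$
By Markov's inequality, we can fix $J$ so that
$$|J|\le3\delta n,\qquad\sum_H|X_H-\mathbb EX_H|\le3\delta n^k.$$
All grids have the same size $|Q|$, and $\sum_HX_H=|Q|\sum_\Delta\omega_\Delta$. It follows that $\sum_\Delta\omega_\Delta\ge(c-3\delta)n^k$.

*Step 4: packing.* Among the grids with $J_\Delta\subseteq J$, take a maximal collection whose members are disjoint from each other and from $J$. Let $Y$ be its union. Every grid with $\omega_\Delta>0$ meets $Y\cup J$, so
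$$(c-3\delta)n^k\le\sum_{H\in Y\cup J}X_H\le(|Y|+3\delta n)n^{k-1}+3\delta n^k.$$
Therefore $|Y|\ge(c-9\delta)n\ge cn/2$, and $|J|\le\varepsilon|Y|$. ∎

To prove Theorem 3, apply Lemma 14 with $\varepsilon/2$, remove $Y\cup J$, and repeat while at least $\varepsilon n/2$ hyperplanes remain. For small enough $\theta$, the set $\mathcal C$ contains at least half the nodes of every arrangement that arises. The sets $J$ have total size at most $\varepsilon n/2$. Listing the grids in the order in which they were found gives the theorem. ∎

## E Proofs of the Tight Bounds

### E.1 Pinning Units in Grids (Proof of Theorem 5)

Let $p_0,\dots,p_n\in\mathbb R^{k+1}$, with any $k+1$ of them independent. In the affine space $\{w:w\cdot p_0=1\}$, the hyperplanes $w\cdot p_i=0$ for $i\ge1$ form a simple arrangement. We use $p_1,\dots,p_n$ in place of the examples.

**Proposition 15.** *For $k\ge2$, $r\ge0$ and $\varepsilon>0$, there are $\theta>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and that a convex set $\mathcal C$ contains all but at most $\theta n^k$ nodes. Then every $v$ with $m\le\big(\frac k{k+2+2r}-\varepsilon\big)n$ has $r$-pinned weights in $\mathcal C$.*

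Theorem 5 is the case in which $k=d$, $p_i=\bar x_i$, the vector $p_0$ is generic, and $\mathcal C$ is the whole affine space.

*Proof.* Let $\rho=r+1$, and let $q$ and $s$ be large constants.

*Step 1: the layout of one grid.* Family 1 consists of $qs+1$ *blocks* of $k+1$ hyperplanes, alternating with $qs$ groups of $2r+1$ hyperplanes. The middle member of each group is its *wall*. Every other family has members numbered $0,\dots,4q\rho$. The size of the grid is
$$|Q|=qs(k+2+2r)+(k+1)+(k-1)(4q\rho+1).$$
Choose the defining affine functions $\ell_{a,j}$ to be positive toward larger indices.

Divide the walls into $q$ *tubes* of $s$ walls each, indexed by $l=0,\dots,q-1$. To each wall of tube $l$ we attach two sets.

- Its *room* is the sub-box between the nearest members of the two adjacent blocks, and between members $4l\rho$ and $(4l+4)\rho$ of every other family.
- Its *plate* is the part of the wall between members $(4l+1)\rho$ and $(4l+3)\rho$ of every other family. It is a combinatorial $(k-1)$-cube.

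For a corner $u$ of a plate, let $B_u$ be the sub-box that extends $\rho$ positions from $u$ in every direction. It lies in the room, and
$$\mathcal N_r(u)\subseteq\operatorname{cone}(B_u).\tag{2}$$
To see this, follow the segment from $u$ to a vector $w$ outside the cone. If it exits at the origin, then $w$ is a negative multiple of $u$ and has more than $r$ conflicts with it. Otherwise it strictly crosses a facet hyperplane and the $\rho-1$ hyperplanes before it, which gives $r+1$ conflicts.

Let $\mathcal F$ be the span of the affine functions and the functions $\phi(w\cdot p_i)$ with $i\in Q$. It contains $|\ell_{a,j}|$ and $\phi(\pm\ell_{a,j})$.

The $k+1$ defining functions of a block form a basis of the affine functions. So a combination of their positive parts can equal any given affine function on all later rooms while vanishing on all earlier ones. Consequently, *every assignment of one affine function to each room is realized by an element of $\mathcal F$.*

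*Step 2: $k$ pins in each room.* Consider a plate $P$ of tube $l$, and put
$$\psi=\sum_{a=2}^k|\ell_{a,(4l+2)\rho}|,\qquad V=|\ell_{\rm wall}|+\sum_{a=2}^k\Big(\phi(-\ell_{a,(4l+1)\rho})+\phi(\ell_{a,(4l+3)\rho})\Big).$$
Within the room, $V$ is nonnegative and vanishes exactly on $P$.

The affine functions on the wall that are at least $\psi$ at every corner of $P$ form a nonempty polyhedron that contains no line. Let $\ell_P$ be a vertex of this polyhedron, extended affinely off the wall. It equals $\psi$ at $k$ affinely independent corners. We call these corners the *pins* of the room.

Let $u$ be a pin. On $B_u$, the function $\psi$ agrees with an affine function $\psi_u$. Every other corner $u'$ of $P$ lies strictly across one of the hyperplanes that define $\psi$, so
$$\psi_u(u')<\psi(u')\le\ell_P(u').$$
Thus $\psi_u-\ell_P$ vanishes at $u$ and is negative on the rest of $P$.

For large $\Lambda$, the function $\psi-\ell_P-\Lambda V$ is therefore negative at every grid node of $B_u$ other than $u$. It is affine on each lattice cell, so it is negative on all of $B_u\setminus\{u\}$.

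There is a function $g_l\in\mathcal F$ that equals $\psi-\ell_P-\Lambda V$ on each room of tube $l$ and vanishes on all other rooms. To construct it, start from $\psi$. Subtract $\Lambda$ times the sum over $a$ in $V$, and subtract $\Lambda|\ell_{\rm wall}|$ for each wall of the tube. The result differs from the target by an affine function on each room, which Step 1 lets us correct. Step 1 also shows that elements of $\mathcal F$ can take arbitrary values at all $qsk$ pins.

*Step 3: interference between grids.* Apply Theorem 3 with this shape and with $\varepsilon/4$, obtaining grids $Q_1,\dots,Q_p$. Choose an open convex neighborhood $\Omega_t$ of $B_t$ that is missed by all later grids. Let $\mathcal F_t$ be the space $\mathcal F$ of grid $t$, restricted to $\Omega_t$. Distinct hyperplanes give distinct kinks, so
$$\dim\mathcal F_t=|Q|+k+1.$$

Let $E_t$ consist of the vectors $\lambda$ supported on $Q_t\cup\dots\cup Q_p$ for which $h_\lambda$ vanishes on $\Omega_1,\dots,\Omega_{t-1}$. Restricting $h_\lambda$ to $\Omega_t$ maps $E_t$ into $\mathcal F_t$. The kernel of this map is $E_{t+1}$, because a function that vanishes on $\Omega_t$ has no kink along $Q_t$.

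Let $I_t$ be the image and $e_t$ its codimension in $\mathcal F_t$. Since $\dim E_1=p|Q|$ and $E_{p+1}=0$, the dimensions telescope:
$$\sum_{t=1}^pe_t=p(k+1).\tag{3}$$

The coefficient vectors $\gamma\in\mathbb R^q$ with $\sum_l\gamma_lg_l\in I_t$ form a subspace of codimension at most $e_t$. It therefore contains a vector with at least $q-e_t$ entries equal to one. Keep the pins of the corresponding tubes.

Evaluation of $I_t$ at these pins has an image of codimension at most $e_t$. After we discard at most $e_t$ further pins, evaluation is onto. This leaves a set $U_t$ with
$$|U_t|\ge qsk-e_t(sk+1).$$
By Step 2 and (2), the set $U_t$ with positive signs is $r$-pinned by a preimage $\lambda_t\in E_t$ of $\sum_l\gamma_lg_l$. With negative signs, it is $r$-pinned by $-\lambda_t$.

*Step 4: assembly.* By (2), every element of $E_t$ gives the zero function on $\mathcal N_r(u)$ for all pins $u$ of earlier grids. Applying Lemma 8 for $t=2,\dots,p$ shows that $\bigcup_tU_t$ is $r$-pinned, for any choice of one sign per grid. By (3), it has at least
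$$\Big(1-\frac\varepsilon4\Big)\,n\cdot\frac{qsk-(k+1)(sk+1)}{|Q|}$$
units. The last fraction tends to $k/(k+2+2r)$ as $q,s\to\infty$. Fix $q$ and $s$ so that it is within $\varepsilon/4$ of this limit.

Give grids the positive sign until $m_+$ units are reached, and give the rest the negative sign. This wastes at most $qsk$ units, which is less than $\varepsilon n/2$ for large $n$. A subset of pinned units is pinned, so we may discard the surplus. ∎

### E.2 Reduction to Constant Dimension (Proof of Theorem 6)

Choose $k\ge2$ with $k/(k+2+2r)\ge1-\varepsilon/8$. Let $\theta<1$ and $n_0$ come from Proposition 15 with $\varepsilon/8$. These constants depend only on $\varepsilon$ and $r$. Take $C\ge k$ large in terms of them.

By symmetry, assume $m_-\le m_+$. If $m_->0$, apply Lemma 10 to the negative units and set its examples aside. The remaining set $X'$ has size
$$N'\ge N-2m_--2d-r\ge m_++\varepsilon N/2 .$$
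By Lemmas 11 and 2, it suffices to find $m_+$ positive units that are 0-pinned and $r$-rigid for $X'$ and are all positive on some $d+1+r$ of its examples.

*Choosing the subspace.* Let $G$ be any $d-k$ examples of $X'$, and let $F$ be the space of weights that vanish on $G$. It has dimension $k+1$. Project the other $n'=N'-(d-k)$ vectors $\bar x_i$ orthogonally onto $F$. By general position, any $k+1$ of the projections $p_i$ are independent.

*Choosing $T$.* Take a generic affine hyperplane of $F$ that contains positive multiples of at least half of the $p_i$. Within it, the linear spans of the $k$-subsets of the $p_i$ form $\binom{n'}k$ hyperplanes. Apply the cutting lemma to these with $b=2^k/\theta$.

A facet of a simplex contains at most $k$ of the rescaled points. So the interior of some simplex contains at least
$$\frac{n'}{2C_kb^k}-k(k+1)\ge d+1+r$$
of them, provided that $C$ is large. Let $T$ index $d+1+r$ such points. All but $(n')^k/b$ of the spans miss this interior, and hence have all of $T$ strictly on one side.

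*Pinning the units.* Let $p_0$ be one of the vectors indexed by $T$. In the affine space $\{w\in F:w\cdot p_0=1\}$, consider the arrangement of the $n=n'-|T|$ examples outside $G\cup T$. Let $\mathcal C$ be the convex set of weights in this space that are positive on $T$.

A node lies in $\mathcal C$ whenever the span of its $k$ examples has $T$ strictly on one side. Since $n'\le2n$, at most $(n')^k/b\le\theta n^k$ nodes lie outside $\mathcal C$.

For large $C$, we have $n\ge n_0$ and $n\ge(1-\varepsilon/4)N'$. Hence
$$(1-\varepsilon/4)\,n\ge N'-\varepsilon N/2\ge m_+ .$$
Proposition 15 gives $m_+$ positive units in $\mathcal C$ that are $r$-pinned within $F$. They are thus 0-pinned and $r$-rigid within $F$, and they are positive on $T$. Lemma 9 removes the restriction to $F$, which completes the proof. ∎
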